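# Cycling on Invariant Tori and Loss of Phase in Arthur's Learning Algorithm for Zero-Sum Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study Arthur's urn learning algorithm with step size $1/(Cn^\nu)$, $0<\nu<1$, in nondegenerate rescaled zero-sum games of any size with positive payoffs. For $\nu\le 1/2$ play almost surely locks into a pure profile. For $\nu>1/2$ it almost surely either locks in or cycles forever, approaching a random level surface of the invariant of motion of a random subgame. In the latter range, in almost every such game without a pure equilibrium, the strategies converge with positive probability to a quasi-periodic torus of half the dimension of the subgame's strategy space. They become equidistributed on it, and they are asymptotic to a single solution of the replicator equation if and only if $\nu>3/4$. In almost every such game with a completely mixed equilibrium, the conditional probability of this behaviour, given a cycle that uses all actions, tends to one as the level of the cycle tends to zero. If at least three actions per player survive then, in almost every such game, equidistribution over a low level surface has probability zero. *Journal of Economic Literature Classification Number: C73*

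## 1 Introduction

A mixed Nash equilibrium is often defended as the outcome of learning. This defence is hardest to make for players who know nothing about the game and merely repeat what has paid well. In a game of pure conflict such players may chase each other forever. A theory of learning must then say what takes the place of the equilibrium.

Posch (1994, 1997) answered this question for $2\times2$ games and an urn algorithm of Arthur (1993) with step size $1/n$. If the game has no strict equilibrium, the replicator equation, which describes the expected motion, has an invariant of motion. Posch showed that this invariant converges along the learning process, and that with positive probability the players circle around a random level curve. To compare the process with a solution he had to readjust the time scale repeatedly. He also remarked that the cycles slow down too quickly for time averages to settle.

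Two questions arise from his work. In a larger game a level surface consists of many orbits. Does the noise spread the process over the whole surface, or does learning select something smaller? And does the process eventually keep in step with one solution, without any readjustment of time?

We study these questions for step sizes of order $n^{-\nu}$, $0<\nu<1$, in Arthur's model. There are two critical exponents. Cycling is possible exactly for $\nu>1/2$. In that range, for almost every rescaled zero-sum game without a pure equilibrium, the process is captured with positive probability by one of the invariant tori of Kolmogorov, Arnold and Moser (KAM). This happens although these tori attract no open set and KAM theory only provides a Cantor family of them. On the torus the process keeps its phase exactly for $\nu>3/4$. The reason for this value is that the frequencies at round $n$ are still about $n^{1/2-\nu}$ away from their limits, and this error acts over a time span of order $n^{1-\nu}$.

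Section 2 recalls earlier work, and section 3 defines the algorithm. In section 4 we determine which actions survive. Section 5 gives conditions for cycling that require a function to be invariant only on a set of positive measure. In section 6 we apply them to games and state the main result. The proofs are collected in the appendix.

## 2 Urn Models and Earlier Results

In Arthur's model a player draws an action from an urn and adds balls of the same type in proportion to the payoff. The content of the urn is then rescaled, so that it equals $Cn^\nu$ at round $n$. Without the rescaling one obtains the model of Erev and Roth. For that model Beggs (2005) proved convergence of average payoffs in constant-sum games, and of strategies when the equilibrium is unique and either it is pure or the game is $2\times 2$.

Large steps are known to cause lock-in at arbitrary pure profiles. See Börgers and Sarin (1997) for constant steps, and Lamberton *et al.* (2004) and Hopkins and Posch (2005) for decreasing steps. Our Lemma 1 is an argument of this familiar kind.

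The general theory of stochastic approximation shows that limit sets are internally chain transitive (Benaïm, 1999) and that limits of occupation measures are invariant (Benaïm and Schreiber, 2000). Neither statement distinguishes a torus from the level surface containing it. The shadowing theorems in Benaïm (1999) need errors that decay exponentially in the time of the differential equation. For $\nu<1$ the errors decay only polynomially.

On the deterministic side, the replicator equation preserves a volume (Eshel and Akin, 1983), and for zero-sum games it is Hamiltonian (Hofbauer, 1996). Sato *et al.* (2002) observed tori and chaos numerically in rock–paper–scissors games. Cheung and Piliouras (2019) applied volume estimates to deterministic learning in discrete time.

We borrow three further ideas. The first is the contraction property of linear learning models (Norman, 1972). The second is the logarithmic argument for time averages (Hofbauer and Sigmund, 1988). The third is that motion away from KAM tori is extremely slow (Morbidelli and Giorgilli, 1995). We use it in a weak form that follows from the smooth interpolation theorem of Pöschel (1982).

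## 3 The Learning Algorithm for Two Person Games

Players A and B have finitely many actions. If they choose $i$ and $j$, they receive $a_{ij}>0$ and $b_{ij}>0$. Let $Q$ be the product of their strategy simplices, and let $z_n=(x_n,y_n)\in Q$ be the composition of the two urns at round $n$. The initial composition $z_1$ is an arbitrary point of $\operatorname{int}Q$. Fix $C>0$ and $0<\nu<1$, and set

$$\gamma_n:=\frac1{Cn^\nu},\qquad t_n:=\sum_{k<n}\gamma_k .$$

Thus $t_n$ is of order $n^{1-\nu}$. At round $n$ the pair $(i,j)$ is drawn with probability $x_n^iy_n^j$, and

$$x_{n+1}=\frac{x_n+\gamma_na_{ij}e_i}{1+\gamma_na_{ij}},\qquad y_{n+1}=\frac{y_n+\gamma_nb_{ij}e_j}{1+\gamma_nb_{ij}},\tag{1}$$

where $e_i,e_j$ are unit vectors. Let $\mathbf F_n$ denote the history before this draw. Then

$$z_{n+1}=z_n+\gamma_nf(z_n)+\gamma_n\mu_{n+1}+O(\gamma_n^2),\tag{2}$$

where the $\mu_{n+1}$ are bounded martingale differences and $\dot z=f(z)$ is the replicator equation

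$$\dot x^i=x^i\big((Ay)_i-x\cdot Ay\big),\qquad \dot y^j=y^j\big((B^Tx)_j-x\cdot By\big).\tag{3}$$

The conditional covariance of $\mu_{n+1}$ is a continuous function of $z_n$, and it is positive definite in the interior. Indeed, a nonzero linear form takes on the increment $(a_{ij}(e_i-x),b_{ij}(e_j-y))$ the value $a_{ij}\varphi_i+b_{ij}\psi_j$, where $\varphi\cdot x=\psi\cdot y=0$. This value is positive if $i,j$ maximize $\varphi,\psi$ and negative if they minimize them.

A *subgame* $S$ consists of a nonempty set of actions for each player. We write $Q_S$ for its face, $\operatorname{int}Q_S$ for the relative interior, and $z^S$ for the profile obtained from $z$ by deleting the other actions and renormalizing. We call $S$ *balanced* if, as a game of its own, it has a completely mixed equilibrium. Every pure profile is a balanced subgame.

The game is *nondegenerate* if no strategy that uses $k$ actions makes the opponent indifferent among $k+1$ actions. In such a game, suppose that $(p,q)\in Q_S$ makes both players indifferent among their actions in $S$. Counting actions shows that both have the same number $d+1$ of actions in $S$ and that $(p,q)\in\operatorname{int}Q_S$. The point is unique, since a line of such points would meet the boundary of $Q_S$. We call $d$ the *order* of the balanced subgame $S$. Its face has dimension $2d$.

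The game is a *rescaled zero-sum game* if

$$a_{ij}=m_{ij}+a'_j,\qquad b_{ij}=-\lambda m_{ij}+b'_i\tag{4}$$

for some matrix $M=(m_{ij})$ and some $\lambda>0$. Such a game is nondegenerate for almost every $M$. All constant-sum games have this form. So do all $2\times2$ games without a pure equilibrium, and these are nondegenerate.

## 4 Convergence Results

An action *survives* if it is used infinitely often. Let $E_S$ be the event that the surviving actions are exactly those of $S$. Our first result does not need the zero-sum structure.

**Theorem 1** *Let the game be nondegenerate and $0<\nu<1$. Almost surely the surviving subgame is balanced, and $\frac1n\sum_{k\le n}z_k$ converges to its completely mixed equilibrium. Every pure profile is the surviving subgame with positive probability.*

Now let the game be a nondegenerate rescaled zero-sum game, and let $S$ be balanced of order $d\ge1$ with equilibrium $(p,q)$. On $\operatorname{int}Q_S$ equation (3) has the invariant of motion

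$$H(x,y):=\lambda\sum_ip_i\ln\frac{p_i}{x^i}+\sum_jq_j\ln\frac{q_j}{y^j}.\tag{5}$$

It is strictly convex, vanishes at $(p,q)$ and tends to infinity at the boundary.

**Theorem 2** *Consider a nondegenerate rescaled zero-sum game.*

*(a) If $0<\nu\le1/2$, the surviving subgame is a.s. a pure profile.*

*(b) If $1/2<\nu<1$, every balanced subgame $S$ of order $d\ge1$ survives with positive probability. Almost surely on $E_S$ the limit $\bar H:=\lim H(z_n^S)$ exists in $(0,\infty)$. Its law on $E_S$ is equivalent to Lebesgue measure on $(0,\infty)$.*

Thus, unless play locks in, the strategies stay away from both the equilibrium and the boundary of the surviving face, while their time average tends to that equilibrium.

## 5 Cycling

In this section the game is a nondegenerate rescaled zero-sum game, $S$ is balanced of order $d\ge1$, and $1/2<\nu<1$. A *partial invariant of motion* is a pair $(\Xi,K)$ such that

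a. $\Xi$ is a proper $C^\infty$ submersion from an open set $O\subset\operatorname{int}Q_S$ onto an open set $\Omega\subset\mathbf R^r$;

b. $K\subset\Omega$ is nonempty and compact, and every nonempty relatively open subset of $K$ has positive Lebesgue measure;

c. $D\Xi(z)f(z)=0$ for all $z\in\mathcal K:=\Xi^{-1}(K)$.

The set $K$ may be nowhere dense, and nothing is assumed about the flow outside $\mathcal K$. Any compact set of positive measure satisfies b after a null set is removed.

We say that the process is *captured* if $E_S$ occurs, $z_n^S\in O$ for large $n$, and $\Xi(z_n^S)$ converges to a point of $K$. The *empirical distributions* are the measures $\frac1n\sum_{k\le n}\delta_{z_k}$.

**Proposition 1** *Let $(\Xi,K)$ be a partial invariant of motion.*

*(a) The process is captured with positive probability. On this event the law of $\lim\Xi(z_n^S)$ is equivalent to Lebesgue measure on $K$.*

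*(b) Almost surely on $E_S$, if the empirical distributions converge to a measure that gives positive mass to $\mathcal K$, then the process is captured.*

Let $\mathbf T^d=\mathbf R^d/2\pi\mathbf Z^d$. A *torus family* consists of a $C^\infty$ diffeomorphism $\Psi:\mathbf T^d\times\Omega\to O$, with $\Omega\subset\mathbf R^d$, and a set $K$ as in b. We require that every $\omega\in K$ has rationally independent components, and that in the coordinates $(\theta,\omega)$ equation (3) reads

$$\dot\theta=\omega,\qquad\dot\omega=0\qquad\text{whenever }\omega\in K.\tag{6}$$

Then $(\omega,K)$ is a partial invariant of motion. For a captured path let $(\theta_n,\omega_n)$ be the coordinates of $z_n^S$, where $\theta_n$ is lifted to $\mathbf R^d$ with increments tending to zero. Put $\bar\omega:=\lim\omega_n$.

**Theorem 3** *Let $1/2<\nu<1$. Almost surely on the event of capture by a torus family the following hold.*

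*(a) The limit set of $(z_n)$ is the torus $\Psi(\mathbf T^d\times\{\bar\omega\})$, and the empirical distributions converge to the image on it of the uniform distribution on $\mathbf T^d$.*

*(b) There is a random vector $\bar\theta$ such that for every $\epsilon>0$*

$$\theta_n=\bar\theta+\bar\omega t_n+O(n^{3/2-2\nu+\epsilon}).$$

*For no choice of $\bar\theta$ is the error $o(n^{3/2-2\nu})$.*

*(c) There is a solution $z(t)$ of (3) in $Q$ with $|z_n-z(t_n)|\to0$ if and only if $\nu>3/4$.*

## 6 Classification of the Dynamics

It remains to find torus families. Let $\pi$ be the probability measure on $Q_S$ with density

$$w(x,y)=\text{const}\cdot\frac{\exp\big(-H(x,y)/(2+2\lambda)\big)}{\prod_ix^i\prod_jy^j}.\tag{7}$$

It is a product of two Dirichlet distributions. Its conditional law $\pi_h$ given $H=h$ is the normalized Liouville measure of that level surface. If learning spread play evenly over the surface, the empirical distributions would converge to $\pi_{\bar H}$.

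Since $\pi$ is finite, we can choose countably many torus families such that the union $\mathcal T$ of their sets $\mathcal K$ contains that of any other family up to a null set. We say that the process *cycles quasi-periodically in $S$* if it is captured by one of the chosen families.

**Proposition 2** *If $d=1$, then $\pi(\mathcal T)=1$. For every $\lambda>0$ and almost every $M$, each balanced subgame of order $d\ge1$ has the following properties.*

*(i) $\pi(\mathcal T\mid H<h)\to1$ as $h\to0$.*

*(ii) There is an $h_0>0$ such that $\pi_h(\mathcal T)>0$ for almost all $h\in(0,h_0)$.*

For the cyclic games considered by Posch we obtain a complete classification.

**Theorem 4** *Consider a $2\times2$ game with positive payoffs and no pure equilibrium. If $0<\nu\le1/2$, play a.s. locks into a pure profile. If $1/2<\nu<1$, it a.s. either locks in or converges to a nonconstant periodic orbit of (3), and both cases have positive probability. In the second case it is a.s. asymptotic to a solution, in the sense of Theorem 3(c), if $\nu>3/4$, and a.s. asymptotic to none if $\nu\le3/4$.*

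We now state the main theorem.

**Theorem 5** *Fix the numbers of actions and $\lambda>0$. For almost every $M$ the following holds for every game (4) with positive payoffs, all $C>0$ and $1/2<\nu<1$, every $z_1\in\operatorname{int}Q$, and every balanced subgame $S$ of order $d\ge1$.*

*(a) With positive probability the process cycles quasi-periodically in $S$. Almost surely on this event its limit set is a $d$-dimensional invariant torus, it is equidistributed on this torus, and it is asymptotic to a solution of (3) if and only if $\nu>3/4$.*

*(b) If $S$ is the whole game, the conditional probability of quasi-periodic cycling, given $E_S$ and $\bar H\le h$, tends to one as $h\to0$.*

*(c) If $d\ge2$, there is an $h_0>0$ such that, almost surely on $E_S\cap\{\bar H<h_0\}$, the empirical distributions do not converge to $\pi_{\bar H}$.*

A subgame as in the theorem exists whenever the game has no pure equilibrium: take the support of a Nash equilibrium. For $d\ge2$ we do not decide whether paths that escape all tori follow a solution, nor whether (c) extends to high levels.

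## 7 Appendix

The letters $c,c'$ denote positive constants that may change from line to line. The martingale theorems we use can be found in Hall and Heyde (1980). We have $t_k-t_n\ge(k-n)\gamma_n/2$ for $n\le k\le2n$, and $t_k-t_n\ge ck^{1-\nu}$ for $k>2n$. Hence

$$\sum_{k\ge n}e^{-c(t_k-t_n)}\le c'/\gamma_n.\tag{8}$$

**Lemma 1** *For any initial round and state, a.s. every surviving action $i$ satisfies $x_n^i/\gamma_n\to\infty$. The same holds for player B.*

**Proof:** A round in which $i$ is not used multiplies $x_n^i$ by at most $e^{-c\gamma_n}$. If $x_n^i\le L\gamma_n\le1/2$, then by (8) the conditional probability that $i$ is never used again is at least $e^{-c'L}$. By Lévy's zero-one law, $i$ a.s. does not survive if $x_n^i\le L\gamma_n$ infinitely often. Let $L$ run through the integers. □

**Proof of Theorem 1:** Let $i,i'$ be surviving actions of A, and set $\ell_n=\ln(x_n^i/x_n^{i'})$. By (1),

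$$\frac{\ell_{n+1}-\ell_n}{\gamma_n}=(Ay_n)_i-(Ay_n)_{i'}+O\Big(\frac{\gamma_n}{x_n^i}+\frac{\gamma_n}{x_n^{i'}}\Big)+\eta_{n+1},$$

where $\eta_{n+1}$ is a martingale difference with conditional variance $O(1/x_n^i+1/x_n^{i'})$. By Lemma 1 the error term tends to zero and the variance is $O(n^\nu)$. Since $\sum n^{\nu-2}<\infty$, the averages of the $\eta_n$ tend to zero. Also $\ell_n=O(\ln n)$, so summation by parts shows that the averages of the left side are $O(n^{\nu-1}\ln n)$.

The same argument applies to B. Hence on $E_S$ every limit point of the time averages lies in $Q_S$ and makes both players indifferent within $S$. By section 3 the first assertion follows.

If one pair $(i,j)$ is repeated forever, then $1-x_n^iy_n^j=O(e^{-ct_n})$ is summable. So this sequence of actions has positive probability. □

From now on the game is a nondegenerate rescaled zero-sum game and $S$ is balanced of order $d\ge1$. Let $\bar a$ be the largest payoff, and let $Q_n$ be the set of points of $Q_S$ at which all actions of $S$ have probability at least $2\bar a\gamma_n$. Let $P_N$ be the law of the learning process in the game $S$, started at round $N$ with $z_N$ distributed according to $\pi$. Set

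$$G_N:=\{z_n\in Q_n\text{ for all }n\ge N\}.$$

Call a Borel set of sequences in $Q$ *asymptotic* if it does not distinguish between sequences whose distance is $O(n^{-l})$ for every $l$.

**Lemma 2** *Let $E$ be asymptotic. Then $P(E_S\cap E)>0$ if and only if $P_N(G_N\cap E)>0$ for some $N$.*

**Proof:** Start at round $N$ from two states $z,z'$ that are positive on the actions of $S$, and feed the same sequence of action pairs $(i_n,j_n)$ from $S$ into (1). The maps in (1) are affine contractions, so

$$|z_n-z_n'|\le|z-z'|\,e^{-c(t_n-t_N)}.\tag{9}$$

Let $\Sigma_N$ be the set of such sequences along which the probability of each action of $S$, divided by $\gamma_n$, tends to infinity. By (9), membership in $\Sigma_N$ and the occurrence of $E$ do not depend on the starting state. On $\Sigma_N$ the likelihood ratio

$$\prod_{n\ge N}\frac{x_n'^{\,i_n}\,y_n'^{\,j_n}}{x_n^{i_n}\,y_n^{j_n}}\tag{10}$$

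converges to a finite positive limit, because $\sum e^{-ct_n}/\gamma_n<\infty$. Apply martingale convergence to the densities of the two laws of the action sequence with respect to their mean. It shows that these laws are equivalent on $\Sigma_N$, with density (10).

Let $\rho(N,z)$ be the probability of $\Sigma_N\cap E$ when starting from $z$ at round $N$. We have shown that its positivity does not depend on $z$. For $z\in\operatorname{int}Q_S$ the Markov property expresses $\rho(1,z)$ as the mean of $\rho(N,z_N)$, so positivity does not depend on $N$ either. By Lemma 1, $E_S$ is a.s. the union of the events $\Sigma_N$. Thus $P(E_S\cap E)>0$ exactly when $\rho>0$.

On $G_N$ all actions of $S$ survive, so $P_N(G_N\cap E)>0$ implies $\rho>0$. Conversely, if $\rho>0$, then $P_1(G_N\cap E)>0$ for some $N$. Under $P_1$ the law of $z_N$ is absolutely continuous with respect to $\pi$, whence $P_N(G_N\cap E)>0$. □

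Consequently it suffices to prove almost sure asymptotic statements under each $P_N$ on $G_N$, and positivity statements under one $P_N$ on $G_N$.

Put $\alpha=\lambda p/(2+2\lambda)$ and $\beta=q/(2+2\lambda)$, and write $|\alpha|,|\beta|$ for the sums of their components. Then $|\alpha|+|\beta|=1/2$, and $w$ is proportional to $\prod(x^i)^{\alpha_i-1}\prod(y^j)^{\beta_j-1}$. Since $p\cdot My=x\cdot Mq$ on $Q_S$, equation (4) gives

$$\sum_{i,j}\Big[(|\alpha|x^i-\alpha_i)a_{ij}y^j+x^ib_{ij}(|\beta|y^j-\beta_j)\Big]=0.\tag{11}$$

**Lemma 3** *Let $\nu>1/2$. There is a constant $c'$ such that for all $n\ge N$ and all Borel sets $U$*

$$P_N(z_k\in Q_k\text{ for }N\le k\le n,\ z_n\in U)\le c'\pi(U).$$

**Proof:** Let $T_n$ be the operator that takes the density of $z_n$ to that of $z_{n+1}$. Write $\gamma=\gamma_n$, $g_{ij}=\gamma a_{ij}/(1+\gamma a_{ij})$ and $g'_{ij}=\gamma b_{ij}/(1+\gamma b_{ij})$.

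A point $z\in Q_{n+1}$ has exactly one preimage $z^{ij}$ under each of the maps (1). Its first component is $(1+\gamma a_{ij})(x-g_{ij}e_i)$, and the second is analogous. The Jacobian of $z\mapsto z^{ij}$ is $(1+\gamma a_{ij})^d(1+\gamma b_{ij})^d$. Multiplying by the probability of $(i,j)$ at $z^{ij}$, we get for every function $\phi$

$$T_n(w\phi)(z)=w(z)\sum_{i,j}k_{ij}\,\phi(z^{ij}),\tag{12}$$

where

$$k_{ij}=(1+\gamma a_{ij})^{|\alpha|}(1+\gamma b_{ij})^{|\beta|}\;x^i\Big(1-\frac{g_{ij}}{x^i}\Big)^{\alpha_i}\,y^j\Big(1-\frac{g'_{ij}}{y^j}\Big)^{\beta_j}.$$

By concavity of the powers and by (11),

$$\sum_{i,j}k_{ij}\le\sum_{i,j}(1+\gamma a_{ij})^{|\alpha|}(1+\gamma b_{ij})^{|\beta|}(x^i-\alpha_ig_{ij})(y^j-\beta_jg'_{ij})=1+O(\gamma^2),$$

uniformly on $Q_{n+1}$. By induction the density in question is at most $w\prod_k(1+c'\gamma_k^2)$, and this product converges. □

**Proof of Proposition 1:** Choose $r_*>0$ such that the closed $r_*$-neighbourhood of $K$ lies in $\Omega$. Let $D(z)=\min\{\operatorname{dist}(\Xi(z),K),r_*\}$ on $O$, and $D=r_*$ elsewhere. The set $\{D<r_*\}$ has compact closure in $O$.

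*Step 1: flatness.* Every $C^\infty$ function $R$ on $O$ that vanishes on $\mathcal K$ satisfies

$$|R|\le c_lD^l\quad\text{on }\{D<r_*\},\text{ for every }l.\tag{13}$$

Indeed, the gradient of $R$ vanishes at the Lebesgue density points of $\mathcal K$. By a and b these are dense in $\mathcal K$, so the gradient vanishes on $\mathcal K$. By induction all derivatives vanish there. Now apply Taylor's formula in finitely many charts that have $\Xi$ among their coordinates.

For large $n$ and $D(z_n)<r_*$, equations (2) and (13) give

$$\Xi(z_{n+1})-\Xi(z_n)=\gamma_n\xi_{n+1}+O\big(\gamma_nD(z_n)^l+\gamma_n^2\big),\tag{14}$$

where $\xi_{n+1}=D\Xi(z_n)\mu_{n+1}$. If $D(z_n)=r_*$, we let $\xi_{n+1}$ be a vector of auxiliary independent random signs. Then the $\xi_n$ are bounded martingale differences, and the conditional variance of their first component is bounded below.

*Step 2: bad blocks are rare.* Put $\delta=(2\nu-1)/5$ and $r_j=2^{-j\delta}$. Consider indices $j$ with $2^j\ge N$ and $r_j<r_*$. Call $j$ *bad* if one of the following happens:

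- $|\sum_{k=n}^{n'}\gamma_k\xi_{k+1}|>r_j^2$ for some $2^j\le n\le n'<2^{j+1}$;
- $z_k\in Q_k$ for $N\le k\le2^j$, and $r_j/4\le D(z_{2^j})\le r_j$.

The sum of $\gamma_k^2$ over the block is $O(r_j^5)$. By Doob's inequality and Lemma 3,

$$P_N(j\text{ is bad})\le c'r_j+c'\pi(r_j/4\le D\le r_j).\tag{15}$$

Each point lies in a bounded number of the sets on the right. Hence these bounds, which do not depend on $N$, are summable in $j$.

*Step 3: trapping.* Fix $l>1+1/\delta$. Let $j$ exceed a suitable deterministic bound and not be bad. Suppose that $D(z_n)\le r_j/4$ for some $n\in[2^j,2^{j+1})$. As long as $D\le r_j/2$, the further displacement of $\Xi$ within the block is by (14) at most

$$r_j^2+c'(2^jr_j^l+r_j^5)<r_j/4.$$

By induction $D(z_k)\le r_j/2\le r_{j+1}$ for $n\le k\le2^{j+1}$. If the path has stayed in the sets $Q_k$ and $j+1$ is not bad, it follows that $D(z_{2^{j+1}})<r_{j+1}/4$, and the argument can be repeated.

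By (15) and the Borel–Cantelli lemma, a.s. on $G_N$ a path that visits $\mathcal K$ infinitely often therefore satisfies

$$D(z_n)\le n^{-\delta}\quad\text{for all large }n.\tag{16}$$

By (14) such a path is captured. Conversely, by Lemma 3 and Fatou's lemma, the probability that $G_N$ occurs and $0<D(z_n)<\epsilon$ for all large $n$ is at most $c'\pi(0<D<\epsilon)$. This tends to zero with $\epsilon$. Hence

$$\text{a.s. on }G_N:\qquad\text{capture}\iff z_n\in\mathcal K\text{ infinitely often}\iff(16).\tag{17}$$

*Step 4: proof of (a).* Take $N=2^j$ large, so that $\{D<r_*\}\subset Q_k$ for $k\ge N$. If $z_N\in\mathcal K$ and no index from $j$ on is bad, Step 3 shows that $G_N$ and (16) hold. By (15) the $P_N$-probability of $G_N$ and capture is at least $\pi(\mathcal K)-o(1)>0$. Every Borel subset of $K$ of positive measure contains a set satisfying b, to which the same argument applies. So the law of the limit charges every such subset.

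By Lemma 3 and Fatou's lemma, the probability of $G_N$ and capture with limit in an open set $U$ is at most $c'\pi(\Xi^{-1}U)$. By outer regularity this holds for all Borel sets $U$. As $\Xi$ is a submersion, the law of the limit is absolutely continuous.

*Step 5: proof of (b).* Let $E$ be the event that the empirical distributions have a limit $m$ and the process is not captured. By (17), a.s. on $G_N\cap E$ we have $D(z_n)>0$ eventually. Hence for $\epsilon<r_*$

$$m(\mathcal K)\le\liminf_n\tfrac1n\,\#\{k\le n:0<D(z_k)<\epsilon\}.$$

By Fatou's lemma and Lemma 3, the integral of $m(\mathcal K)$ over $G_N\cap E$ is at most $c'\pi(0<D<\epsilon)$. Let $\epsilon\to0$. □

**Proof of Theorem 2:** We work in the game $S$. Let $V=\prod(x^i)^{\alpha_i}\prod(y^j)^{\beta_j}$, which is a constant multiple of $e^{-H/(2+2\lambda)}$. With $\gamma=\gamma_n$ and $z_n=(x,y)$,

$$\frac{E(V(z_{n+1})\mid\mathbf F_n)}{V(z_n)}=\sum_{i,j}\frac{x^i(1+\gamma a_{ij}/x^i)^{\alpha_i}\;y^j(1+\gamma b_{ij}/y^j)^{\beta_j}}{(1+\gamma a_{ij})^{|\alpha|}(1+\gamma b_{ij})^{|\beta|}}.\tag{18}$$

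By concavity and (11) this is at most $1+c'\gamma^2$.

(b) The sequence $V(z_n)\prod_{k\ge n}(1+c'\gamma_k^2)$ is a nonnegative supermartingale. Hence $\bar H$ exists in $[0,\infty]$. By Lemma 3,

$$P_N(G_N,\ \bar H\notin[\epsilon,1/\epsilon])\le c'\pi(H\notin[\epsilon,1/\epsilon]),$$

which tends to zero with $\epsilon$. The remaining assertions follow from Proposition 1 with $\Xi=H$, $O=\operatorname{int}Q_S\setminus\{(p,q)\}$ and $K=[\epsilon,1/\epsilon]$.

(a) Let $z_{\min}$ be the smallest coordinate of $z_n\in Q_n$. For $0\le u\le1$ we have $(1+u)^{\alpha_i}\le1+\alpha_iu-cu^2$, and likewise for $\beta_j$. So (18) is at most $1+c'\gamma^2-c\gamma^2/z_{\min}$. Since $V\ge z_{\min}^{1/2}$, there is an $\epsilon>0$ such that the expected increment of $V$ is at most $-c\gamma^2$ when $z_{\min}<\epsilon$. The same is then true, with another $c$, for the increasing concave function $\chi(V)=-e^{-LV}$, for any fixed $L>0$.

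On the compact set $\{z_{\min}\ge\epsilon\}$, Taylor's formula and $\nabla V\cdot f=0$ show that the expected increment of $\chi(V)$ is

$$\gamma^2\chi'(V)\big(B_1(z_n)-\tfrac L2B_2(z_n)\big)+O(\gamma^3).$$

Here $\gamma^2B_1$ and $\gamma^2B_2$ are the leading terms of the mean and the variance of the increment of $V$, and $B_1,B_2$ are continuous. At $(p,q)$ the function $V$ has a nondegenerate maximum, so $B_1<0$ there. Elsewhere $B_2>0$, because the noise is nondegenerate.

Fix $L$ large. Then for large $n$ the bounded function $\chi(V)$ has expected increment at most $-c\gamma_n^2$ on all of $Q_n$. Since $\sum\gamma_n^2=\infty$, optional stopping gives $P_N(G_N)=0$. By Lemma 2, $P(E_S)=0$, and Theorem 1 completes the proof. □

**Proof of Theorem 3:** Apply (13) to the difference between $f$ and the vector field in (6), and use (17). On a captured path we obtain

$$\omega_{n+1}=\omega_n+\gamma_n\xi_{n+1}+O(\gamma_n^2),\qquad\theta_{n+1}=\theta_n+\gamma_n\omega_n+\gamma_n\zeta_{n+1}+O(\gamma_n^2),\tag{19}$$

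with bounded martingale differences $\zeta_n$.

We use the following fact. If $\eta_k$ are bounded martingale differences and $u_k=O(k^{s-1/2})$ are deterministic, then a.s.

$$\sum_{k<n}u_k\eta_{k+1}=\text{const}+O(n^{s+\epsilon})\quad\text{for every }\epsilon>0,$$

where the constant is random. This follows by summation by parts, since $\sum k^{-s-\epsilon}u_k\eta_{k+1}$ converges. In particular

$$\omega_n-\bar\omega=O(n^{1/2-\nu+\epsilon}),\qquad\theta_n-\sum_{k<n}\gamma_k\omega_k=\text{const}+O(n^{1/2-\nu+\epsilon}).\tag{20}$$

Here and below, sums start at a round from which the coordinates are defined.

(a) For $k\in\mathbf Z^d\setminus\{0\}$ let $Z_n=\exp(\mathrm i\,k\cdot\theta_n)$. By (19),

$$(Z_{n+1}-Z_n)/\gamma_n=\mathrm i(k\cdot\bar\omega)Z_n+\mathrm i(k\cdot\zeta_{n+1})Z_n+o(1).$$

The averages of the left side are $O(n^{\nu-1})$, and those of the martingale term tend to zero. As $k\cdot\bar\omega\ne0$, the averages of $Z_n$ tend to zero. Weyl's criterion gives equidistribution, and hence the limit set is the whole torus.

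(b) Summation by parts gives

$$\sum_{k<n}\gamma_k(\omega_k-\bar\omega)=\text{const}+t_n(\omega_n-\bar\omega)-\sum_{k<n}t_{k+1}(\omega_{k+1}-\omega_k).$$

We have $t_{k+1}\gamma_k=O(k^{1-2\nu})$, $t_{k+1}\gamma_k^2=O(k^{1-3\nu})$ and $2-3\nu<3/2-2\nu$. The upper bound therefore follows from (19), (20) and the fact above.

For the lower bound put $s_n=n^{1/2-\nu}$, and suppose that $\theta_n=\bar\theta+\bar\omega t_n+o(s_nt_n)$ for some $\bar\theta$. By (20), the $\gamma_k$-weighted means of $\omega_k$ over $n\le k<2n$ and over $2n\le k<3n$ are then both $\bar\omega+o(s_n)$. Their difference equals $\sum_{k=n}^{3n-1}v_k(\omega_{k+1}-\omega_k)$, where

$$v_k=\frac{t_{k+1}-t_n}{t_{2n}-t_n}\quad(k<2n),\qquad v_k=\frac{t_{3n}-t_{k+1}}{t_{3n}-t_{2n}}\quad(k\ge2n).$$

Since $n\gamma_n^2=o(s_n)$, the first component $Y_n$ of $\sum_{k=n}^{3n-1}v_k\gamma_k\xi_{k+1}$ is $o(s_n)$.

But $0\le v_k\le1$, and $v_k\ge1/2$ for $3n/2\le k<2n$. So $E(Y_n^2\mid\mathbf F_n)\ge cs_n^2$, while Burkholder's inequality gives $E(Y_n^4\mid\mathbf F_n)\le c's_n^4$. By the Paley–Zygmund inequality, $P_N(|Y_n|\ge cs_n\mid\mathbf F_n)\ge c$. The conditional Borel–Cantelli lemma along $n=3^j$ shows that a.s. $|Y_n|\ge cs_n$ infinitely often. Thus the supposition has probability zero.

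(c) This follows path by path from (b) and (20). For $\nu>3/4$ take $z(t)=\Psi(\bar\theta+\bar\omega t,\bar\omega)$.

Conversely, let $z(t)$ be any solution with $|z_n-z(t_n)|\to0$. We show that $\theta_n-\bar\omega t_n$ converges, which by (b) forces $\nu>3/4$.

The solution tends to the torus. The logarithms of the ratios of its coordinates in $S$ therefore stay bounded, and so its time average tends to $(p,q)$. Consider an action outside $S$ with positive weight. The logarithm of its ratio to an action in $S$, divided by $t$, has a limit, which is nonzero by nondegeneracy. As the weight tends to zero, it decays exponentially. By (13) the coordinates of $z(t)^S$ thus satisfy

$$|\dot\omega|+|\dot\theta-\omega|\le c_l|\omega-\bar\omega|^l+c'e^{-ct}\quad\text{for every }l.\tag{21}$$

Suppose that $r:=|\omega(t)-\bar\omega|\ge t^{-\delta/2}$ for arbitrarily large $t$. By (21) with $l=3$, $\omega$ moves by $O(r^2)$ during $[t,t+1/r]$. Hence $\theta(\tau)-\bar\omega\tau$ changes over this interval by a vector of length $1+o(1)$. On the other hand (20) gives $\omega_n-\bar\omega=O(t_n^{-\delta})$, so over the corresponding rounds $\theta_n-\bar\omega t_n$ changes by $o(1)$. This contradicts $\theta_n-\theta(t_n)\to0$ modulo $2\pi$.

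Therefore $|\omega(t)-\bar\omega|\le t^{-\delta/2}$ eventually. By (21) with large $l$, $\theta(t)-\bar\omega t$ converges. So $\theta_n-\bar\omega t_n$ converges modulo $2\pi$. Its increments tend to zero, and hence it converges. □

We turn to the existence of torus families. First we recall the Birkhoff normal form (Arnold, 1989, Appendix 7). Suppose that the frequencies $\omega^0$ of an analytic Hamiltonian at a nondegenerate minimum with value zero satisfy $k\cdot\omega^0\ne0$ for all integer vectors with $0<|k|_1\le4$. Then in suitable symplectic polar coordinates $(\vartheta,I)$

$$H=\omega^0\cdot I+\tfrac12I\cdot\Lambda I+O(|I|^{5/2}).\tag{22}$$

The entries of the symmetric matrix $\Lambda$ are polynomials in the numbers $1/(k\cdot\omega^0)$ and in the Taylor coefficients of orders three and four, taken in coordinates that normalize the quadratic part.

**Lemma 4** *Fix $\lambda>0$. For almost every $(d+1)\times(d+1)$ matrix $M$ with a completely mixed equilibrium, (3) is Hamiltonian with a normal form (22) such that $\det\Lambda\ne0$ and $\omega^0\cdot\Lambda^{-1}\omega^0\ne0$.*

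**Proof:** We may assume that $M$ is nondegenerate. The singular value decomposition gives

$$m_{ij}=m_0+\sum_{k=1}^d\sigma_k\varphi_k(i)\psi_k(j),$$

where $(\varphi_k)$ and $(\psi_k)$ are orthonormal bases of the functions of mean zero in $L^2(p)$ and $L^2(q)$. All $\sigma_k$ are positive, since the equilibrium is unique. The parameters $(m_0,\sigma,p,\varphi,q,\psi)$ form an analytic manifold $\mathcal M$ of dimension $(d+1)^2$. Its null sets are therefore mapped to null sets of matrices.

Introduce coordinates $u,v\in\mathbf R^d$ by $x^i\propto p_ie^{u\cdot\varphi(i)}$ and $y^j\propto q_je^{v\cdot\psi(j)}$. Then

$$H=\lambda\ln\sum_ip_ie^{u\cdot\varphi(i)}+\ln\sum_jq_je^{v\cdot\psi(j)},\qquad\dot u_k=\sigma_k\frac{\partial H}{\partial v_k},\qquad\dot v_k=-\sigma_k\frac{\partial H}{\partial u_k}.$$

This system is Hamiltonian for the form $\sum du_k\wedge dv_k/\sigma_k$, and $\omega^0=\sqrt\lambda\,\sigma$.

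Multiply $\det\Lambda\cdot(\omega^0\cdot\operatorname{adj}(\Lambda)\omega^0)$ by a high power of $\prod_{0<|k|_1\le4}k\cdot\sigma$. The result is an analytic function on $\mathcal M$, and we must show that it vanishes identically on no component. The components are determined by the orientations of the two bases. Exchanging two actions of a player reverses an orientation without changing $H(u,v)$. Hence a single example suffices.

Take $\sigma$ with rationally independent components, and $p=q=(\epsilon,\dots,\epsilon,1-d\epsilon)$. Let $\varphi_k=\psi_k$ be obtained by Gram–Schmidt orthonormalization from the functions $(1_{\{k\}}-\epsilon)/\sqrt\epsilon$, $k\le d$. Their Gram matrix is the identity up to $O(\epsilon)$, so $\sqrt\epsilon\,\varphi_k=1_{\{k\}}+O(\epsilon)$.

Substitute $u=\sqrt\epsilon\,U$ and $v=\sqrt\epsilon\,W$. The equations keep their form with Hamiltonian $H/\epsilon$, and $\Lambda$ is multiplied by $\epsilon$. As $\epsilon\to0$,

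$$H/\epsilon\to\sum_k\big(\lambda g(U_k)+g(W_k)\big),\qquad g(U)=e^U-1-U,$$

locally uniformly in complex variables. The limit consists of $d$ uncoupled Lotka–Volterra oscillators.

Let $\mathcal A(h)$ be the area of the planar region $\{\lambda g(U)+g(W)\le h\}$. By Stirling's formula,

$$\int e^{-sg(U)}dU=e^ss^{-s}\Gamma(s)=\sqrt{2\pi/s}\,\Big(1+\frac1{12s}+O(s^{-2})\Big).$$

The Laplace transform of $\mathcal A'$ at $s$ is the product of these integrals at $\lambda s$ and at $s$. Comparing expansions gives

$$\mathcal A'(h)=\frac{2\pi}{\sqrt\lambda}\Big(1+\frac{1+1/\lambda}{12}\,h+O(h^2)\Big).$$

The action of the $k$-th oscillator is $\mathcal A/(2\pi\sigma_k)$. So its energy, as a function of the action, has negative second derivative at zero. The limiting matrix $\Lambda$ is thus negative definite, and by continuity the same holds for small $\epsilon>0$. A negative definite matrix satisfies both conditions. □

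We use the following special case of Theorem A of Pöschel (1982). The smallness condition in that theorem depends on the integrable part through bounds on its Hessian and the inverse Hessian, and so not on its linear term.

**KAM Theorem** *Let $\Lambda$ be symmetric and invertible, let $\mathcal B\subset\mathbf R^d$ be an open ball, and let $\eta>0$. For every sufficiently small $\kappa>0$ there are $l$ and $\epsilon_0>0$ with the following property. Consider a Hamiltonian*

$$\omega^*\cdot J+\tfrac12J\cdot\Lambda J+R(\vartheta,J),$$

*where $\omega^*\in\mathbf R^d$ and $R$ is $C^\infty$ near $\mathbf T^d\times\overline{\mathcal B}$ with $\|R\|_{C^l}\le\epsilon_0$. Put $\Omega=\omega^*+\Lambda\mathcal B$ and*

$$K=\{\omega\in\Omega:\operatorname{dist}(\omega,\partial\Omega)\ge\kappa,\ |k\cdot\omega|\ge\kappa|k|^{-d}\text{ for all }k\in\mathbf Z^d\setminus\{0\}\}.$$

*Then there is a $C^\infty$ embedding $\Psi$ of $\mathbf T^d\times\Omega$ in whose coordinates (6) holds. Its $J$-component differs from $\Lambda^{-1}(\omega-\omega^*)$ by at most $\eta$, and $\Psi(\mathbf T^d\times K)$ covers all but a fraction $\eta$ of $\mathbf T^d\times\mathcal B$.*

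**Proof of Proposition 2:** For $d=1$ the level curves are periodic orbits. Their period is analytic in the level, and it tends to infinity as the orbits approach the corners of the square. So the frequency has nonzero derivative outside a discrete set of levels. Every compact interval of levels avoiding this set gives a torus family. Hence $\pi(\mathcal T)=1$.

Let $d\ge2$. By Fubini's theorem, for almost every $M$ the conclusion of Lemma 4 holds for all balanced subgames. Put $I=\epsilon J$ in (22), with $J$ in a ball $\mathcal B$ whose closure lies in the open positive orthant. Up to a constant change of time, the flow has the Hamiltonian

$$H/\epsilon^2=(\omega^0/\epsilon)\cdot J+\tfrac12J\cdot\Lambda J+O(\epsilon^{1/2}),$$

where the error is small in every $C^l$ norm. The KAM Theorem applies for all small $\epsilon$. After rescaling $\omega$ and removing a null set from $K$, it gives a torus family.

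(i) In the coordinates $J$, the region $\{H<\epsilon\}$ tends to the simplex $\{J>0,\ \omega^0\cdot J<1\}$. The density of $\pi$ with respect to $d\vartheta\,dJ$ is asymptotically constant on it. Finitely many disjoint balls $\mathcal B$ cover all but an arbitrarily small fraction of the simplex, and $\eta$ is arbitrary. This proves (i).

(ii) Fix one ball, with centre $J_0$, and let $\omega_c$ be the centre of $\Omega$. Choose $L>0$, independent of $\epsilon$, such that the ball of radius $3L$ about $\omega_c$ lies in $\Omega$. The smooth function $\mathcal E(\omega)=H(\Psi(0,\omega))/\epsilon$ satisfies

$$\mathcal E(\omega)=\omega^0\cdot J_0+\omega^0\cdot\Lambda^{-1}(\omega-\omega_c)+O(\eta+\epsilon).$$

For $|\omega-\omega_c|<\eta$ consider the radial segment from $\omega$ to $\omega+L\omega/|\omega|$. Up to $O(\eta+\epsilon)$, the values of $\mathcal E$ at its ends are

$$\omega^0\cdot J_0\qquad\text{and}\qquad\omega^0\cdot J_0+L\,\frac{\omega^0\cdot\Lambda^{-1}\omega^0}{|\omega^0|}.$$

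These numbers are positive, and they are distinct by Lemma 4. So for small $\eta$ and $\epsilon$ the image of every such segment contains a fixed interval $[h_1,h_2]$ with $0<h_1<h_2$.

The strips removed in the definition of $K$ have total measure $O(\kappa\sum_k|k|^{-d-1})$, uniformly in $\epsilon$. For small $\kappa$, the set $K$ therefore contains half of the $\eta$-ball about $\omega_c$. With each such point it contains the whole segment, since the Diophantine inequalities are preserved when $\omega$ is stretched.

Let $U\subset[h_1,h_2]$ have positive measure. Smooth functions of one variable map null sets to null sets, so $\mathcal E^{-1}(U)$ has positive length in each segment. Integration in polar coordinates shows that $K\cap\mathcal E^{-1}(U)$ has positive measure. As $H$ is constant on each torus, $\pi(\mathcal T\cap\{H\in\epsilon U\})>0$. Hence $\pi_h(\mathcal T)>0$ for almost all $h\in[\epsilon h_1,\epsilon h_2]$. Countably many of these intervals cover an interval $(0,h_0)$. □

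**Proof of Theorem 4:** The balanced subgames are the pure profiles and the game itself. For $\nu>1/2$ the law of $\bar H$ is absolutely continuous and $\pi(\mathcal T)=1$. So the limiting level curve a.s. belongs to one of the chosen families. Now apply Theorems 1, 2 and 3. □

**Proof of Theorem 5:** Part (a) follows from Propositions 1 and 2 and Theorem 3.

(c) By Theorem 2 and Proposition 2, a.s. on $E_S\cap\{\bar H<h_0\}$ the measure $\pi_{\bar H}$ charges one of the chosen families. If the empirical distributions converge to $\pi_{\bar H}$, the process is a.s. captured by Proposition 1(b). Then $\pi_{\bar H}$ is carried by a torus of dimension $d<2d-1$, which is impossible.

(b) Let $h\le1/4$. Let $F_h$ be the event that $E_S$ occurs, $\bar H\le h$, and the process does not cycle quasi-periodically. We prove

$$P(E_S,\ \bar H\le h)\ge c\,\pi(H\le h),\qquad P(F_h)\le c'\pi(\{H<2h\}\setminus\mathcal T),\tag{23}$$

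with constants independent of $h$. Since $\pi(H\le h)$ is of order $h^d$, the assertion then follows from Proposition 2(i).

On the compact set $\{H\le2\}$ and for large $n$, the coefficients in (12) satisfy $k_{ij}=x^iy^j+O(\gamma_n)$ and $\sum k_{ij}=1+O(\gamma_n^2)$. Moreover $H(z^{ij})-H(z)=O(\gamma_n)$. The mean of these differences with weights $x^iy^j$ is $O(\gamma_n^2)$, because $\nabla H\cdot f=0$. So on this set

$$T_nw=w\,(1+O(\gamma_n^2)),\qquad T_n(wH)=w\,(H+O(\gamma_n^2)),\tag{24}$$

$$T_n(we^{LH})\le(1+c'L^2\gamma_n^2)\,we^{LH}\qquad(1\le L\le1/\gamma_n).\tag{25}$$

*The lower bound.* Let $W=\{H\le1\}$, and fix $N$ large. Under $P_N$ let $u_n$ be the density of $z_n$ on the event that the path has stayed in $W$ up to round $n$. By (24) and induction,

$$u_n\ge w\,\Big(1-H-c'\sum_{k=N}^{n-1}\gamma_k^2\Big)\ge w\,(3/4-H).$$

Outside $W$ the inequality is trivial, since the right sides are negative. Letting $n\to\infty$, we see that with $P_N$-probability at least $\pi(H\le h)/2$ the path stays in $W$ forever and $\bar H\le h$.

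Let $z'$ be a state that the original process reaches at round $N$ with positive probability. Along action sequences for which $z_n$ stays in $W$, the ratio (10) is by (9) bounded below by a positive constant depending only on $N$ and $z'$. This gives the first inequality in (23).

*The upper bound.* Fix $N_0$ large. On $F_h$ there is a first round $N\ge N_0$ from which the path stays in $W$. If $N>N_0$, then $H(z_N)\ge0.9$, since the steps are small. We bound, uniformly in such a state $z=z_N$, the probability that the path started from it stays in $W$ and $F_h$ occurs.

Replace $z$ by a point $z'$ that is uniformly distributed in the ball of radius $\gamma_N$ about $z$. By (8) and (9), $\sum_n|z_n-z_n'|\le c'$. Along the action sequences under consideration, the ratio (10) is therefore bounded below independently of $N$, and $z'_n$ stays in $\{H\le2\}\subset Q_n$.

Let $\mathcal T'$ be the union of finitely many of the chosen families, and put $U=\{H<2h\}\setminus\mathcal T'$. The law of $z'$ is absolutely continuous, so (17) applies. It shows that on the event considered, a.s. $z_n'\in U$ for all large $n$.

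For $N>N_0$ take $L=N^\delta$. The density of $z'$ is at most $c'\gamma_N^{-2d}we^{L(H-0.8)}$. Since $L^2\sum_{n\ge N}\gamma_n^2$ is bounded, (25) shows that the same bound, with a larger constant, holds at all later rounds for paths that stay in $\{H\le2\}$. On $U$ we have $H<1/2$. By Fatou's lemma the probability in question is at most

$$c'\gamma_N^{-2d}\,e^{-0.3N^\delta}\,\pi(U).$$

For $N=N_0$, Lemma 3 gives the bound $c'\pi(U)$. Summing over $N$ and letting $\mathcal T'$ increase to $\mathcal T$, we obtain the second inequality in (23). □
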